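# A Short Proof of Exact Complexity Certification for the Goldfarb–Idnani Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cimini and Bemporad certified the worst-case complexity of the Goldfarb–Idnani method on strictly convex quadratic programs whose linear term and right-hand side depend affinely on a parameter. Their main theorem states that the iterates are piecewise affine, and the iteration count piecewise constant, over any polyhedron of parameters. This paper gives a short, self-contained proof in the same setting: exact arithmetic, an affine starting point, and the most-violated or first-violated selection rule. The past of the solver enters its ratio test only as a shift common to all ratios. Every decision therefore compares members of a finite list of affine functions known in advance, and their ordering defines the partition. No recursive subdivision or nondegeneracy assumption is needed. Ties are treated exactly by using polyhedra that need not be closed, and an example shows that the worst case can occur only at a tie.**

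***Index Terms*—Complexity certification, dual active-set methods, hyperplane arrangements, parametric quadratic programming.**

## I. Introduction

A linear model predictive controller needs the solution of a quadratic program (QP) at every sampling instant. The Hessian and the constraint matrix are fixed, while the remaining data depend on a parameter vector of states and references. The optimizer is a piecewise affine (PWA) function of this vector [1], but it is often too large to store. The QP is then solved online, for example by the dual active-set method of Goldfarb and Idnani (GI) [2], and one must know beforehand how long the solver can take.

Cimini and Bemporad [3] answered this question. Their main theorem [3, Theorem IV.4] states that the GI iterates are PWA in the parameter and that the number of iterations is integer piecewise constant (IPWC). The proof shows in turn that the entering index, the directions, the blocking index, the step size, and the next iterate are piecewise constant or affine. This takes three nested subdivisions per step, a lemma on minima of PWA functions, and an induction over the resulting partitions. Termination is quoted from [2].

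Arnström and Axehill [4] recovered the result within a broader theory. They analyze a primal method by means of a projection identity and recursions for its directions and iterates, extend the analysis to semidefinite problems, and apply it to the dual QP. Their framework has since been used to certify execution times [5]. Both [3] and [4] carry an affine expression for the iterate from one step to the next.

This paper shows that nothing needs to be carried. Given the working set and the entering constraint, the iterate lies on a known line, and earlier steps affect only its position on that line. The ratio test selects the same endpoint from every position. Hence all the affine functions that matter can be listed before the solver starts, and one partition serves all iterations. The proof consists of Lemma IV.1 and the few lines that prove Theorem IV.3. Termination is also proved, in Lemma IV.2, so that no result of [2]–[4] is used. As a by-product, the number of regions is polynomial in the number of constraints when the numbers of variables and parameters are fixed.

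Several ingredients are known. Driving a step by the entering multiplier is classical in pivoting methods [6]. The invariants and the ascent argument used below are those of [2]; see [7] for a recent exposition. The description of active-set solvers as finite automata with polyhedral transitions appears in [8], where it supports an analysis of numerical errors, and is the viewpoint closest to ours. That linear tests divide inputs into polyhedra is the standard observation about linear decision trees [9]. The contribution here is the direct derivation of the theorem from the cancellation in the ratio test.

One point in the statement needs care. We allow strict inequalities in polyhedra, so that the regions are disjoint. If the polyhedra in [3] are read as closed, the convention used there assigns the smallest iteration count to a shared boundary point, and this can be false. The rest of the theorem holds under that reading too (Remark 1).

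Sections II and III state the problem and the solver. Section IV contains the proof, the resulting certification algorithm, and an example. Section V concludes.

## II. Parametric QP Problem

We consider

$$
\min_z\ \tfrac12 z'Hz+\theta'F'z\qquad\text{s.t.}\qquad g(z)\triangleq Gz-W\theta-w\le 0, \tag{1}
$$

where $H\in\mathbb R^{n\times n}$ is symmetric positive definite, $G\in\mathbb R^{m\times n}$, and $\theta$ ranges over a nonempty polyhedron $\Theta\subseteq\mathbb R^{n_\theta}$. A *polyhedron* is the solution set of finitely many linear inequalities, strict or not. The set $\Theta$ may be unbounded, the rows of $G$ may be dependent, and (1) may be infeasible. Subscripts select rows or entries, and a prime denotes transposition.

## III. Active-Set Solver

### A. Preliminaries

Write $x=(z,\pi)\in\mathbb R^n\times\mathbb R^m$ for a primal–dual pair. The solver keeps multipliers only for its working set $\mathcal A$ and for the entering constraint $p$, whose multiplier starts at zero. We set the other entries of $\pi$ to zero.

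*Definition 1:* A set $\mathcal A\subseteq\{1,\dots,m\}$ is *independent* if the rows of $G_{\mathcal A}$ are linearly independent. The number of independent sets, including $\emptyset$, is denoted by $\nu$.

For an independent set $\mathcal A$, the matrix $\begin{bmatrix}H&G_{\mathcal A}'\\ G_{\mathcal A}&0\end{bmatrix}$ is nonsingular. Hence, for each $p\notin\mathcal A$, exactly one direction $\Delta x=(\Delta z,\Delta\pi)$ satisfies

$$
H\Delta z+G'\Delta\pi=0,\quad G_{\mathcal A}\Delta z=0,\quad \Delta\pi_p=1,\quad \Delta\pi_i=0\ \ \forall i\notin\mathcal A\cup\{p\}. \tag{2}
$$

Multiplying the first equation by $\Delta z'$ gives

$$
G_p\Delta z=-\Delta z'H\Delta z. \tag{3}
$$

If $\Delta z\ne0$, then $G_p\Delta z<0$ while $G_{\mathcal A}\Delta z=0$, so $\mathcal A\cup\{p\}$ is independent.

The *candidate set* $\mathcal C$ consists of the indices $i\in\mathcal A$ with $\Delta\pi_i<0$, together with $p$ if $\Delta z\neq0$. The *ratio* of a candidate $i$ is

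$$
\alpha_i(x)=\begin{cases}-\pi_i/\Delta\pi_i, & i\ne p,\\ -g_p(z)/(G_p\Delta z), & i=p.\end{cases} \tag{4}
$$

It is the step along $\Delta x$ that brings $\pi_i$, respectively $g_p$, to zero. Both $\Delta x$ and $\mathcal C$ depend only on $(\mathcal A,p)$, and not on $\theta$.

### B. Goldfarb–Idnani Algorithm

---

**Algorithm 1:** GI solver [2].

**Input:** Problem (1), parameter $\theta$, initial data $\mathcal A^0$ and $x^0$.

1. Set $\mathcal A\leftarrow\mathcal A^0$, $x\leftarrow x^0$, $q\leftarrow0$, $j\leftarrow0$.
2. If $g_i(z)\le0$ for all $i\notin\mathcal A$, **stop** (solved). Otherwise select $p\notin\mathcal A$ with $g_p(z)>0$ and set $q\leftarrow q+1$.
3. Compute $\Delta x$ and $\mathcal C$ for $(\mathcal A,p)$. If $\mathcal C=\emptyset$, **stop** (infeasible).
4. Select $k\in\mathcal C$ minimizing $\alpha_k(x)$. Set $x\leftarrow x+\alpha_k(x)\Delta x$, $j\leftarrow j+1$, $x^j\leftarrow x$.
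5. If $k=p$, add $p$ to $\mathcal A$ and **go to** Step 2. Otherwise remove $k$ from $\mathcal A$ and **go to** Step 3.

**Output:** The status, the last iterate, and the number of iterations $N(\theta)=q$.

---

Step 2 takes either the smallest violated index (*first-violated rule*) or the smallest index of maximum violation (*most-violated rule*). Ties in Step 4 go to $p$, and otherwise to the index listed first in $\mathcal A$. The list may be kept in increasing order or in order of insertion. The sequence of selected indices, with the final status, is called the *run*.

This is [3, Algorithm 1] without the factorizations used to solve (2). The solution of (2) is the direction in [3, (8)], and (4) gives the step sizes in [3, (9)]. As in [2], $\pi_p$ is also updated when $\Delta z=0$. Arithmetic is exact.

*Assumption 1:* The pair $x^0=(z^0,\pi^0)$ is affine in $\theta$. The set $\mathcal A^0$ is fixed and independent, with $g_{\mathcal A^0}(z^0)=0$ and $\pi^0_{\mathcal A^0}\ge0$ on $\Theta$.

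In [3], $\mathcal A^0=\emptyset$. The second sentence is then vacuous, and the first is the hypothesis of [3, Theorem IV.4]. Assumption 1 holds throughout. By the observation after (3), every working set is independent, so the algorithm is well defined.

## IV. Complexity Certification Analysis

Let $c(\theta)=Hz^0+G'\pi^0$. This function is affine, and it equals $-F\theta$ for the standard start $z^0=-H^{-1}F\theta$, $\pi^0=0$. For each independent set $\mathcal A$, let $x^{\mathcal A}(\theta)=(z^{\mathcal A}(\theta),\pi^{\mathcal A}(\theta))$ be the unique solution of

$$
Hz+G'\pi=c(\theta),\qquad g_{\mathcal A}(z)=0,\qquad \pi_i=0\ \ \forall i\notin\mathcal A. \tag{5}
$$

No sign condition is imposed, and the solver need not visit this point. Evaluate there the violations and, for each $p\notin\mathcal A$, the ratios:

$$
\gamma_i^{\mathcal A}(\theta)=g_i\big(z^{\mathcal A}(\theta)\big)\quad(i\notin\mathcal A),\qquad
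\tau_i^{\mathcal A,p}(\theta)=\alpha_i\big(x^{\mathcal A}(\theta)\big)\quad(i\in\mathcal C). \tag{6}
$$

The parameter enters the linear system (5) only through an affine right-hand side, and the denominators in (4) are constants. Thus $x^{\mathcal A}$ and the finitely many functions (6) are affine in $\theta$. The next lemma shows that they describe the solver completely.

**Lemma IV.1.** For every $\theta\in\Theta$, Algorithm 1 has the following properties.

1) At Step 2, $x=x^{\mathcal A}(\theta)$. Hence the violations tested are the $\gamma_i^{\mathcal A}(\theta)$.

2) At Step 4, $\alpha_i(x)$ and $\tau_i^{\mathcal A,p}(\theta)$ have the same minimizers $i\in\mathcal C$, and the new iterate is

$$
x^j=x^{\mathcal A}(\theta)+\tau_k^{\mathcal A,p}(\theta)\,\Delta x. \tag{7}
$$

*Proof:* The starting point satisfies (5). By (2), a move along $\Delta x$ preserves the first two equations of (5) and changes only the multipliers in $\mathcal A\cup\{p\}$. An index enters $\mathcal A$ only when its constraint holds with equality, and leaves only when its multiplier is zero. So these two equations always hold, and $\pi$ vanishes outside $\mathcal A$ at Step 2 and outside $\mathcal A\cup\{p\}$ at Steps 3 and 4. This proves 1).

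It also shows that $x-\pi_p\Delta x$ solves (5) on entry to Step 4. By uniqueness and (4),

$$
x=x^{\mathcal A}(\theta)+\pi_p\Delta x,\qquad \alpha_i(x)=\tau_i^{\mathcal A,p}(\theta)-\pi_p\quad\forall i\in\mathcal C. \tag{8}
$$

The common shift $\pi_p$ does not affect the minimizers, and it cancels in $x+\alpha_k(x)\Delta x$. ∎

Termination follows by the argument of Goldfarb and Idnani.

**Lemma IV.2.** Algorithm 1 stops for every $\theta\in\Theta$, and $N_{\max}\triangleq\max_{\theta\in\Theta}N(\theta)\le\nu$.

*Proof:* Whenever Step 3 is reached, $\pi\ge0$ and $g_p(z)>0$. Indeed, these inequalities make all ratios nonnegative, and a step by the smallest ratio preserves $\pi\ge0$. If $k\ne p$, then $\Delta z=0$ or $\alpha_k<\alpha_p$, so $g_p$ stays positive.

Let $f(z)=\frac12z'Hz-c(\theta)'z$. Since $(Hz-c(\theta))'\Delta z=-\pi'G\Delta z=-\pi_pG_p\Delta z$, equation (3) gives

$$
f(z+\alpha_k\Delta z)-f(z)=\alpha_k\left(\pi_p+\tfrac12\alpha_k\right)\Delta z'H\Delta z.
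$$

Thus $f$ increases strictly whenever $z$ moves. Between consecutive visits to Step 2, $z$ does move, because $g_p$ falls from a positive value to zero. Since $z=z^{\mathcal A}(\theta)$ at Step 2, no working set occurs there twice. Finally, each return from Step 5 to Step 3 shrinks $\mathcal A$, so every iteration is finite. ∎

*Definition 2:* A *polyhedral partition* of $\Theta$ is a finite family of disjoint nonempty polyhedra, called *cells*, whose union is $\Theta$. A function is *PWA* if it is affine on each cell of such a partition, and *IPWC* if it is an integer constant on each cell.

**Theorem IV.3** (cf. [3, Theorem IV.4]). Apply Algorithm 1 to (1) under Assumption 1, with either selection rule. There is a polyhedral partition of $\Theta$ such that, on each cell, the run is constant and every iterate $z^j,\pi^j$ that is computed is affine in $\theta$. In particular, all iterates are PWA (keeping their last value after the algorithm stops), and $N:\Theta\to\{0,\dots,N_{\max}\}$ is IPWC.

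*Proof:* Let $\mathcal F$ consist of the zero function and all the functions (6). Put two parameters in the same cell if they rank the members of $\mathcal F$ in the same order, ties included. There are finitely many cells, and each is cut out of $\Theta$ by linear equations and strict linear inequalities.

By Lemma IV.1, this ranking determines the outcome of Step 2 given $\mathcal A$, and the index selected in Step 4 given $(\mathcal A,p)$. The outcome of Step 3 depends only on $(\mathcal A,p)$. Since all parameters start from $\mathcal A^0$, those in one cell have the same run, which is finite by Lemma IV.2. On that cell $N$ is therefore constant, and each $x^j$, $j\ge1$, is the affine function (7) for one fixed triple $(\mathcal A,p,k)$. ∎

This completes the proof of the main theorem. The rest of the section records its consequences, beginning with the piecewise affinity of the optimizer [1], [3, Corollary IV.5].

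**Corollary IV.4.** For the standard start, the parameters for which (1) is feasible form a union of cells, and the optimizer is affine on each of them.

*Proof:* It suffices to check that the final status is correct. At a stop in Step 2, (5), $\pi\ge0$, and $g(z)\le0$ are the optimality conditions of (1). At a stop in Step 3, $\Delta z=0$ and $\Delta\pi\ge0$, so $G'\Delta\pi=0$. Every $y\in\mathbb R^n$ then satisfies $\Delta\pi'g(y)=\Delta\pi'g(z)=g_p(z)>0$ and is infeasible. ∎

**Corollary IV.5.** The number of cells, and hence of distinct runs under a given rule, is at most $L^{2n_\theta}$, where $L=1+m(n+2)\nu$ and $\nu\le\min\{2^m,(m+1)^n\}$.

*Proof:* Independent sets have at most $n$ elements. This gives the bound on $\nu$ and shows that $\mathcal F$ has at most $L$ members. A cell is specified by the signs of at most $L(L-1)/2$ differences.

We use the standard count for hyperplane arrangements [10]. Let $s(h,d)$ be the largest number of sign patterns of $h$ affine functions on $\mathbb R^d$. Adding a nonconstant function splits only the cells that meet its zero hyperplane, each into at most three parts. Thus $s(h,d)\le s(h-1,d)+2s(h-1,d-1)$, with $s(0,d)=s(h,0)=1$. Induction gives $s(h,d)\le(2h+1)^d$, and here $2h+1\le L^2$. ∎

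*Remark 1 (closed polyhedra):* Definitions 3–5 of [3] let regions share boundary points, where the smallest integer attached to a region is selected. Disjoint cells satisfy these definitions directly.

If $\Theta$ is closed and closed regions are required, take the closures of the cells, which still have disjoint interiors. Number them so that rankings with more tied pairs come first. A point that lies in the closure of a cell but not in the cell has all the ties of that cell and at least one more. The first closure containing a point is therefore that of its own cell. So the iterates are PWA, and $N$ is piecewise constant, exactly as in [3, Definition 5]. What can fail is that $N$ takes the *smallest of the competing counts* on a boundary, as [3, Definition 4] would then require; see Section IV-B.

### A. Complexity Certification Algorithm

To compute $N_{\max}$, one need not enumerate all rankings. By Lemma IV.1, each decision corresponds to a fixed polyhedron. Omitting superscripts, Step 2 stops on $P_0=\{\theta:\gamma_i\le0\ \forall i\}$ and selects $p$ on

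$$
P_p=\begin{cases}
\{\theta:\ \gamma_p>0,\ \ \gamma_i\le0\ \ \forall i<p\} & \text{(first-violated)},\\
\{\theta:\ \gamma_p>0,\ \ \gamma_i<\gamma_p\ \ \forall i<p,\ \ \gamma_i\le\gamma_p\ \ \forall i>p\} & \text{(most-violated)},
\end{cases}
$$

where all indices lie outside $\mathcal A$. Step 4 selects $k$ on

$$
Q_k=\{\theta:\ \tau_k\le\tau_i\ \ \forall i\in\mathcal C,\ \text{strictly if } i \text{ wins a tie against } k\}.
$$

Algorithm 2 is the search of [3, Algorithms 2 and 3] written with these sets. It propagates no iterates, and it retains lower-dimensional regions.

---

**Algorithm 2:** Certification of the GI solver. Call SELECT$(\Theta,\mathcal A^0,0)$, skipping every call and output whose region is empty.

SELECT$(R,\mathcal A,q)$:

1. Output $(R\cap P_0,\ q,\ \text{solved})$.
2. For each $p\notin\mathcal A$, call STEP$(R\cap P_p,\mathcal A,p,q+1)$.

STEP$(R,\mathcal A,p,q)$:

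1. If $\mathcal C=\emptyset$, output $(R,\ q,\ \text{infeasible})$.
2. If $p\in\mathcal C$, call SELECT$(R\cap Q_p,\mathcal A\cup\{p\},q)$.
3. For each $k\in\mathcal C\setminus\{p\}$, call STEP$(R\cap Q_k,\mathcal A\setminus\{k\},p,q)$.

---

Each emptiness test is one linear program. Replace every strict inequality $a'\theta<b$ by $a'\theta+\varepsilon\le b$ and maximize $\varepsilon\le1$. The region is nonempty exactly when this program is feasible with a positive optimum.

**Proposition IV.6.** Under the hypotheses of Theorem IV.3, Algorithm 2 terminates and outputs a polyhedral partition of $\Theta$, with one region per run and $N=q$ on that region. The largest $q$ in the output equals $N_{\max}$.

*Proof:* By Lemma IV.1, the region of each call is exactly the set of parameters whose run begins with the decisions leading to that call. By Theorem IV.3, there are finitely many runs, each finite. Hence there are finitely many calls, and the outputs correspond to the complete runs. ∎

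The same regions give the exact worst case of any cost determined by the run, such as the flop count in [3].

### B. Simple Numerical Example

Let $\Theta=[-1,1]$ and consider

$$
\min_{z\in\mathbb R}\ \tfrac12z^2\qquad\text{s.t.}\qquad 2z+2\le0,\quad z+2-\theta\le0,\quad z+2+\theta\le0,
$$

with the standard start $z^0=0$ and the most-violated rule. The initial violations are $(2,\,2-\theta,\,2+\theta)$.

If $\theta\neq0$, constraint 2 or 3 is selected. One step reaches the optimizer $z=-2-|\theta|$, so $N(\theta)=1$.

If $\theta=0$, the tie goes to constraint 1, giving $z=-1$ and $\pi_1=\frac12$. Constraint 2 is selected next. A step with $\Delta z=0$ removes constraint 1 and leaves $\pi_2=1$. By (8), the following step has length $\tau_2^{\emptyset,2}(0)-\pi_2=2-1=1$. It ends at $z=-2$, just where a step for constraint 2 from $z^0$ would have ended. Thus $N(0)=2$.

The set $\{\theta:N(\theta)\le1\}$ is not closed. Consequently, $N$ cannot be represented by taking the smallest label over finitely many closed polyhedra. Moreover, a search that discards regions with empty interior, as [3, Algorithm 2] does, would report one iteration, whereas $N_{\max}=2$.

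## V. Conclusion

The certification theorem of Cimini and Bemporad follows from the identity (8): the history of the GI solver shifts all ratios equally and cancels from the next iterate. For strictly convex QPs in exact arithmetic, the run is therefore determined by the ordering of finitely many affine functions of the parameter. This gives one partition for all iterations and both selection rules, an explicit bound on its size, and a certificate that remains exact at ties.

## References

[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[2] D. Goldfarb and A. Idnani, "A numerically stable dual method for solving strictly convex quadratic programs," *Math. Program.*, vol. 27, no. 1, pp. 1–33, 1983.

[3] G. Cimini and A. Bemporad, "Exact complexity certification of active-set methods for quadratic programming," *IEEE Trans. Automat. Control*, vol. 62, no. 12, 2017, doi: 10.1109/TAC.2017.2696742.

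[4] D. Arnström and D. Axehill, "A unifying complexity certification framework for active-set methods for convex quadratic programming," *IEEE Trans. Automat. Control*, vol. 67, no. 6, 2022, arXiv:2003.07605.

[5] D. Arnström, D. Broman, and D. Axehill, "Exact worst-case execution-time analysis for implicit model predictive control," arXiv:2304.11576, 2023.

[6] C. van de Panne and A. Whinston, "The simplex and the dual method for quadratic programming," *Oper. Res. Quart.*, vol. 15, no. 4, pp. 355–388, 1964.

[7] T. Schmelzer and M. Stoll, "Goldfarb–Idnani revisited: Invariants, certificates, and the limits of guessing," arXiv:2608.30933, 2026.

[8] D. Arnström and D. Axehill, "Lift, partition, and project: Parametric complexity certification of active-set QP methods in the presence of numerical errors," arXiv:2211.12912, 2022.

[9] D. P. Dobkin and R. J. Lipton, "On the complexity of computations under varying sets of primitives," *J. Comput. Syst. Sci.*, vol. 18, no. 1, pp. 86–91, 1979.

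[10] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*. Berlin, Germany: Springer, 1987.
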